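# On optimal pointwise Radon–Nikodym differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a Radon–Nikodym derivative at a given point under a general source condition in a reproducing kernel Hilbert space. For $N$ observations, smoothness exponent $\eta$ and capacity exponent $\varsigma$, Nguyen, Zellinger and Pereverzyev obtained the order $N^{-(\eta+\varsigma)/(2\eta+2-2\varsigma)}$. We construct a recursive regularization scheme with the sharp order $N^{-(\eta+\varsigma)/(2\eta+1)}$. This follows from a result that needs no capacity assumption. For every bounded kernel, every measure and every point, we determine the local minimax accuracy, up to constant factors and a parametric term, as a regularized Christoffel function of the source set. The characterization covers all power-type source conditions, unequal sample sizes and the dependence on the confidence level. We also prove asymptotic normality and give a data-driven version of the scheme.

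## 1. Introduction

The subject of this paper is the accuracy with which a value $\beta(x)$ of the derivative $\beta=dq/dp$ can be recovered from $n$ observations of $p$ and $m$ observations of $q$. Such values serve, for instance, as importance weights under covariate shift. We write $N=\min\{m,n\}$.

Regularization in a reproducing kernel Hilbert space (RKHS) is a standard approach to this problem (Kanamori et al., 2012; Gizewski et al., 2022). Most analyses, including the more recent ones of Zellinger et al. (2023), Gruber et al. (2024) and Liu et al. (2026), measure the error in a Hilbert norm or an integral divergence. Point values were treated by Nguyen et al. (2023). If the derivative and the kernel sections satisfy source conditions with index functions $t^\eta$ and $t^\varsigma$, $0<\varsigma\le 1/2$, their main theorem gives the order $N^{-(\eta+\varsigma)/(2\eta+2-2\varsigma)}$.

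That theorem leaves three questions open. It is deduced from a norm bound, so it may lose accuracy. It assigns to every point the rate of the worst one. Its parameter choice requires both index functions to be known.

Sharp pointwise results exist in neighbouring settings. Holzmann and Meister (2026) obtain minimax rates and asymptotic normality for Hölder density ratios under a local lower bound on the mass of $p$. In regression, the minimax risk for a linear functional is governed by a modulus of continuity (Donoho, 1994). Mou et al. (2023) prove an instance-wise result of this kind for RKHS balls under random design, and Tuo and Zou (2024) study linear functionals of kernel ridge regression. Two features separate our problem from these. The source set is generated by an operator that depends on the unknown measure $p$. Also, the noise is not centred conditionally on the sample that approximates this operator.

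Below we answer the three questions. Theorems 10 and 16 give matching upper and lower bounds for each kernel, measure and point, and Corollary 11 derives the improved order. Theorem 18 removes the need to know the index functions, at the cost of an iterated logarithm. The estimator differs from that of Nguyen et al. (2023), and we make no claim that theirs has the same accuracy. The paper ends with two examples.

## 2. Assumptions and auxiliaries

Let $p,q$ be probability measures on $\mathbf X\subset\mathbb R^d$ with $dq=\beta\,dp$. We observe independent samples $x_1,\dots,x_n$ from $p$ and $x_1',\dots,x_m'$ from $q$.

Let $\mathcal H_K$ be the RKHS of a continuous bounded kernel $K$, scaled so that $K(x,x)\le1$. We write $K_x=K(\cdot,x)$, use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $\mathcal H_K$, and use $\|\cdot\|_{2,p}$ for the norm of $L_2(p)$. The operator
$$Tf=T_pf=\int f(z)K_z\,dp(z)$$
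is of trace class, with $0\le T\le I$ and $\|T^{1/2}f\|=\|f\|_{2,p}$. If $\beta\in\mathcal H_K$, then
$$T\beta=\int K_z\,dq(z).\tag{1}$$

Let $\sigma_x$ be the spectral measure of $T$ at $K_x$, so that $\langle K_x,f(T)K_x\rangle=\int f\,d\sigma_x$. It lives on $[0,1]$ and has mass at most $1$. We fix an integer $k\ge1$ and put
$$C_\lambda(x)=\int\frac{d\sigma_x(t)}{t+\lambda},\qquad D_\lambda(x)=\int\frac{t\,d\sigma_x(t)}{(t+\lambda)^2},\qquad V_\lambda(x)=\int\frac{t^{2k-1}\,d\sigma_x(t)}{(t+\lambda)^{2k}}.$$
Then $V_\lambda\le D_\lambda\le C_\lambda\le1/\lambda$. In the terminology of Nguyen et al. (2023), $C_\lambda$ is the regularized Christoffel function. Pauwels et al. (2018) use this name for its reciprocal.

Call $x$ *regular* if, for some $A>1$, we have $C_{\lambda/A}(x)\le\frac A4C_\lambda(x)$ for all $\lambda\in(0,1]$. This holds whenever $C_\lambda(x)\asymp\lambda^{-\alpha}$ with $\alpha<1$. The main bounds do not require regularity, but they simplify under it.

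**Lemma 1.** *If $x$ is regular and $\lambda\le1$, then $V_\lambda(x)\ge\frac12(1+A)^{-2k}C_\lambda(x)$.*

*Proof.* The interval $[0,\lambda/A]$ contributes to $C_\lambda(x)$ at most
$$\lambda^{-1}\sigma_x([0,\lambda/A])\le\tfrac2A C_{\lambda/A}(x)\le\tfrac12C_\lambda(x).$$
Outside this interval, $t/(t+\lambda)\ge1/(1+A)$. ∎

To pass from second moments to high probability we use the median device of Nemirovsky and Yudin (1983). The median of $L$ numbers means the $\lceil L/2\rceil$-th smallest.

**Lemma 2.** *If each of $L$ independent random variables lies in a fixed interval with probability at least $7/8$, then their median lies in it with probability at least $1-2^{-L/2}$.*

*Proof.* Otherwise at least $L/2$ of the variables lie outside the interval, which has probability at most $2^L8^{-L/2}$. ∎

## 3. Recursive regularization scheme and general source conditions

Nguyen et al. (2023) regularize (1) by applying a function $g_\lambda$ to the empirical version of $T$. We construct instead an estimator whose expectation is exactly $g_\lambda(T)T\beta$.

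### 3.1 Recursive regularization scheme

Take $h\in\mathbb N$ and $\lambda\in[1/h,1]$, and put $M=2kh$ and $\gamma=1/(2h\lambda)\le1/2$. From a block of $M$ pairs $(x_i,x_i')$ we compute
$$f_0=0,\qquad f_i=f_{i-1}+\gamma\big(K_{x_i'}-f_{i-1}(x_i)K_{x_i}\big),\quad i=1,\dots,M,\tag{2}$$
and form
$$\frac1h\sum_{i=h+1}^{2h}\sum_{l=1}^k(-1)^{l+1}\binom kl f_{li}=:\sum_{i=1}^M\alpha_if_i.\tag{3}$$
The weights satisfy $\sum\alpha_i=1$, $\sum|\alpha_i|\le2^k$ and $|\alpha_i|\le2^k/h$.

The *block estimator* $\tilde\beta^\lambda$ is the average of (3) over the $M$ cyclic shifts of the block. It costs $O(M^3)$ operations. Given $L$ disjoint blocks, we let $\beta^\lambda_{\mathbf X}(x)$ be the median of the $L$ values $\tilde\beta^\lambda(x)$.

Averaged recursions of this type go back to Polyak and Juditsky (1992). They were studied in kernel regression by Dieuleveut and Bach (2016) and, pointwise, by Liu et al. (2023). An online kernel estimator of density ratios is due to de la Concha et al. (2023). The signed weights in (3) produce powers of the Landweber filter (compare Klann and Ramlau, 2008), which damp the spectrum below $\lambda$. The cyclic average transfers this damping to the noise.

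Define
$$g_{\lambda,j}(t)=\gamma\sum_{i=j}^M\alpha_i(1-\gamma t)^{i-j},\qquad g_\lambda=\sum_{j=1}^Mg_{\lambda,j},\qquad r_\lambda(t)=1-tg_\lambda(t).$$

**Lemma 3.** *For $t\in[0,1]$ we have $r_\lambda(t)=\sum_i\alpha_i(1-\gamma t)^i$, and*
$$0\le r_\lambda(t)\le\min\{1,ke^{-t/(2\lambda)}\},\qquad |g_{\lambda,j}(t)|\le\frac{2^{k+1}}{h(t+\lambda)},$$
$$2^{-k}\Big(\frac t{t+\lambda}\Big)^k\le tg_\lambda(t)\le2^k\Big(\frac t{t+\lambda}\Big)^k.$$

*Proof.* Summing geometric series and using the binomial formula, we get
$$tg_\lambda(t)=\sum_i\alpha_i\big(1-(1-\gamma t)^i\big)=\frac1h\sum_{i=h+1}^{2h}\big(1-(1-\gamma t)^i\big)^k.$$
For $h<i\le2h$,
$$\frac t{t+2\lambda}\le1-e^{-t/(2\lambda)}\le1-(1-\gamma t)^i\le\min\{1,t/\lambda\}.$$
This gives the bounds for $tg_\lambda$ and $r_\lambda$. The bounds on the weights give $|g_{\lambda,j}(t)|\le2^k\min\{\gamma,1/(ht)\}$. ∎

### 3.2 General source conditions

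An index function is a continuous non-decreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$. We normalize it by $\varphi(1)=1$ and put
$$\theta(t)=\sqrt t\,\varphi(t),\qquad\bar\varphi(\lambda)=\sup_{0<t\le1}\varphi(t)\min\{1,\sqrt{\lambda/t}\}.$$
Note that $\varphi(\lambda)\le\bar\varphi(\lambda)\le\max\{\varphi(\sqrt\lambda),\lambda^{1/4}\}\le1$.

**Assumption 4** (Source condition). *The function $\theta(t)/t^k$ is non-increasing, and $\beta=\varphi(T_p)\nu$ with $\|\nu\|\le R$.*

This assumption is in force from now on, and $\mathcal P(\varphi,R)$ is the set of pairs $(p,q)$ that satisfy it. If $\varphi$ is covered by a qualification $s$, meaning that $\varphi(t)/t^s$ is non-increasing, then any $k\ge s+1/2$ is admissible. Operator monotonicity is not needed.

Since $\beta\perp\ker T_p$, the pair $(p,q)$ determines $\beta(x)$ at every point. Moreover $|\beta|\le\|\beta\|\le R$, so $R\ge1$.

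We call $\varphi$ *slow* if $\varphi(t)/\sqrt t$ is non-increasing, and *fast* if $\varphi(t)\le c_\varphi\sqrt t$. Every power $t^\eta$ is slow or fast. The products of a Lipschitz and an operator monotone index function used by Nguyen et al. (2023) are fast.

The letter $c$ stands for constants that depend only on $k$, $R$ and, where fastness is used, $c_\varphi$. In particular, they do not depend on $K$, $p$, $q$ or $x$.

The accuracy will be expressed through
$$\omega_x(\varepsilon)=\Big(\int\frac{\varepsilon^2\varphi^2(t)}{\varepsilon^2+t\varphi^2(t)}\,d\sigma_x(t)\Big)^{1/2}.\tag{4}$$
Here $\varepsilon^{-2}\omega_x^2(\varepsilon)$ is the regularized Christoffel function, with parameter $\varepsilon^2$, of the kernel $\langle\varphi(T)K_x,\varphi(T)K_y\rangle$ that generates the source set. The function $\omega_x(\varepsilon)$ is non-decreasing in $\varepsilon$, and $\omega_x(\varepsilon)/\varepsilon$ is non-increasing. Formula (5) below identifies it as a modulus of continuity of the kind used by Donoho (1994).

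**Lemma 5.** *We have*
$$\omega_x(\varepsilon)=\max\big\{u(x):\ u=\varphi(T)\nu,\ \|\nu\|^2+\varepsilon^{-2}\|u\|_{2,p}^2\le1\big\}.\tag{5}$$
*If $\varepsilon=\theta(\lambda)$, then*
$$\varepsilon^2V_\lambda(x)\le2\omega_x^2(\varepsilon)\le4\varepsilon^2C_\lambda(x).\tag{6}$$
*For slow $\varphi$, one may replace $V_\lambda$ by $D_\lambda$ in (6).*

*Proof.* By the Cauchy–Schwarz inequality, the maximum in (5) equals $\|(I+\varepsilon^{-2}T\varphi^2(T))^{-1/2}\varphi(T)K_x\|$, which is (4).

The integrand in (4) lies between one half of $\min\{\varphi^2(t),\varepsilon^2/t\}$ and this minimum. For $t\le\lambda$ we have $(t/\lambda)^k\le\theta(t)/\varepsilon\le1$. Considering $t\le\lambda$ and $t>\lambda$ separately, we obtain
$$\frac{\varepsilon^2t^{2k-1}}{(t+\lambda)^{2k}}\le\min\Big\{\varphi^2(t),\frac{\varepsilon^2}t\Big\}\le\frac{2\varepsilon^2}{t+\lambda}.$$
Integration gives (6). For slow $\varphi$, the function $\theta(t)/t$ is non-increasing, so the argument applies with $k=1$. ∎

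## 4. Error estimates in RKHS

Put $\bar\beta^\lambda=g_\lambda(T)T\beta$. We estimate separately the approximation error $\beta-\bar\beta^\lambda=r_\lambda(T)\beta$ and the noise propagation error $\tilde\beta^\lambda-\bar\beta^\lambda$. The latter is bounded in each direction of $\mathcal H_K$.

**Proposition 6** (Approximation error bound). *If $1/h\le\mu\le\lambda\le1$, then*
$$|\beta(x)-\bar\beta^\mu(x)|\le c\,\omega_x(\theta(\lambda)).$$

*Proof.* For $t>\lambda$, Lemma 3 and Assumption 4 give
$$r_\mu(t)\theta(t)\le ke^{-t/(2\lambda)}(t/\lambda)^k\theta(\lambda)\le c\,\theta(\lambda).\tag{7}$$
Since $r_\mu\le1$, it follows that $r_\mu^2(t)\varphi^2(t)\le c\min\{\varphi^2(t),\theta^2(\lambda)/t\}$ for all $t$. It remains to use $|\beta(x)-\bar\beta^\mu(x)|^2\le R^2\int r_\mu^2\varphi^2\,d\sigma_x$. ∎

For the noise we introduce $Q=I-\gamma T$, $e_i=f_i-\beta$, and
$$\zeta_j=K_{x_j'}-\beta(x_j)K_{x_j},\qquad d_j=Te_{j-1}-e_{j-1}(x_j)K_{x_j}.$$
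By (1), the $\zeta_j$ are independent and centred. Both $(\zeta_j)$ and $(d_j)$ are bounded martingale differences for the filtration generated by the pairs. The recursion (2) reads $e_i=Qe_{i-1}+\gamma(\zeta_i+d_i)$, so that
$$e_i=-Q^i\beta+\gamma\sum_{j=1}^iQ^{i-j}(\zeta_j+d_j).\tag{8}$$

**Lemma 7.** *The numbers $a_i=\sup_z\mathbb E\,e_i(z)^2$ satisfy $a_i\le\|Q^i\beta\|^2+10R^2\gamma$.*

*Proof.* Let $v\in\mathcal H_K$. Given the past, $\langle v,\zeta_j+d_j\rangle$ is the centred version of $v(x_j')-v(x_j)f_{j-1}(x_j)$. Hence
$$\mathbb E\langle v,\zeta_j+d_j\rangle^2\le\int v^2\big(\beta+\mathbb Ef_{j-1}^2\big)\,dp\le(3R^2+2a_{j-1})\|T^{1/2}v\|^2.$$
We apply this in (8) with $v=Q^{i-j}K_z$. Martingale differences are orthogonal, and
$$\gamma^2\sum_{l\ge0}t(1-\gamma t)^{2l}\le\frac\gamma{2-\gamma t}\le\frac{2\gamma}3.$$
Therefore
$$a_i\le\|Q^i\beta\|^2+\frac{2\gamma}3\Big(3R^2+2\max_{j<i}a_j\Big).$$
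Since $a_0\le\|\beta\|^2\le R^2$ and $\gamma\le1/2$, induction gives $a_i\le6R^2$. Substituting this back proves the lemma. ∎

**Proposition 8** (Noise propagation error bound). *Let $\bar\zeta=M^{-1}\sum_{j=1}^M\zeta_j$. Then*
$$\tilde\beta^\lambda-\bar\beta^\lambda=g_\lambda(T)\bar\zeta+\rho,$$
*where $\mathbb E\rho=0$, and for every $\ell\in\mathcal H_K$*
$$\mathbb E\langle\ell,g_\lambda(T)\bar\zeta\rangle^2\le\frac ch\|T^{1/2}g_\lambda(T)\ell\|^2,$$
$$\mathbb E\langle\ell,\rho\rangle^2\le\frac ch\Big(\bar\varphi^2(\lambda)+\frac1{h\lambda}\Big)\|T^{1/2}(T+\lambda)^{-1}\ell\|^2.$$

*Proof.* By (8) and Lemma 3,
$$\sum_i\alpha_if_i=\bar\beta^\lambda+\sum_jg_{\lambda,j}(T)\zeta_j+\rho_0,\qquad\rho_0=\sum_jg_{\lambda,j}(T)d_j.$$
Under the cyclic shifts each pair occupies each position once. The middle term therefore averages to $g_\lambda(T)\bar\zeta$. With $u=g_\lambda(T)\ell$, the variance of $\langle u,\bar\zeta\rangle$ is at most $M^{-1}\int u^2(\beta+\beta^2)\,dp$. This is the first bound.

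The remainder $\rho$ is an average of $M$ elements, each distributed as $\rho_0$. By convexity, orthogonality and Lemma 3,
$$\mathbb E\langle\ell,\rho\rangle^2\le\sum_{j=1}^Ma_{j-1}\|g_{\lambda,j}(T)\ell\|_{2,p}^2\le\frac c{h^2}\|T^{1/2}(T+\lambda)^{-1}\ell\|^2\sum_{j<M}a_j.$$
Finally, $\sum_{j<M}(1-\gamma t)^{2j}\le M\min\{1,\lambda/t\}$. Thus Lemma 7 and the source condition give $\sum_{j<M}a_j\le MR^2(\bar\varphi^2(\lambda)+10\gamma)$. ∎

**Remark 9.** Let $\mathcal N(\lambda)=\operatorname{tr}T(T+\lambda)^{-1}$ be the effective dimension. Sum Proposition 8 over $\ell=(T+\lambda)^{1/2}v$, with $v$ running through an orthonormal basis, and use (7). The result is
$$\mathbb E\|(T+\lambda)^{1/2}(\tilde\beta^\lambda-\beta)\|^2\le c\big(\theta^2(\lambda)+\mathcal N(\lambda)/h\big).$$
This yields, in mean square, the RKHS and uniform orders of Nguyen et al. (2023). It also shows what a norm estimate loses at a single point: the variance is multiplied by $\mathcal N(\lambda)$.

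## 5. Error bounds for the pointwise evaluation

For $0<\delta\le1/2$ we set
$$\varepsilon=\sqrt{\frac{\log(1/\delta)}N},\qquad L=\Big\lceil2\log_2\frac1\delta\Big\rceil,\qquad h=\Big\lfloor\frac N{2kL}\Big\rfloor,\qquad\lambda_h=\theta^{-1}(h^{-1/2}),\tag{9}$$
and assume $N\ge2kL$. Then $\varepsilon\le h^{-1/2}\le c\,\varepsilon$. Also $1/(h\lambda_h)=\varphi^2(\lambda_h)\le1$, so $\lambda_h$ is an admissible parameter. It depends neither on the point nor on the capacity of the space.

Propositions 6 and 8 and Lemma 3 give, for $1/h\le\mu\le\lambda_h$,
$$\mathbb E|\tilde\beta^\mu(x)-\beta(x)|^2\le c\Big[\omega_x^2(h^{-1/2})+\frac{V_\mu(x)}h+\Big(\bar\varphi^2(\mu)+\frac1{h\mu}\Big)\frac{D_\mu(x)}h\Big].\tag{10}$$

**Theorem 10.** *Let Assumption 4 hold and choose the parameters by (9). For every $x\in\mathbf X$, with probability at least $1-\delta$,*
$$|\beta(x)-\beta_{\mathbf X}^{\lambda_h}(x)|\le c\,\varepsilon\sqrt{C_{\theta^{-1}(\varepsilon)}(x)}.\tag{11}$$
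*If $\varphi$ is slow or fast, then with probability at least $1-\delta$,*
$$|\beta(x)-\beta_{\mathbf X}^{\lambda_h}(x)|\le c\big(\omega_x(\varepsilon)+\varepsilon\big).\tag{12}$$

*Proof.* Write $\lambda=\lambda_h$. By (6) and $1/(h\lambda)\le\bar\varphi^2(\lambda)$, the right-hand side of (10) at $\mu=\lambda$ is at most
$$c\big[\omega_x^2(h^{-1/2})+\bar\varphi^2(\lambda)D_\lambda(x)/h\big].$$
By (6), this is always at most $c\,C_\lambda(x)/h\le c\,\varepsilon^2C_{\theta^{-1}(\varepsilon)}(x)$.

If $\varphi$ is slow, then $D_\lambda(x)/h\le2\omega_x^2(h^{-1/2})$ by Lemma 5. If $\varphi$ is fast, then $\bar\varphi^2(\lambda)\le c_\varphi^2\lambda$, so the second term is at most $c/h$. In both cases the mean square error is at most $c(\omega_x^2(\varepsilon)+\varepsilon^2)$.

Chebyshev's inequality on each block and Lemma 2 complete the proof. ∎

We now add the source condition for kernel sections used by Nguyen et al. (2023). It is needed only at the point under consideration.

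**Corollary 11.** *Let $K_x=\xi(T)v_x$, where $\xi$ is non-decreasing and $\xi^2(t)/t$ is non-increasing. Then with probability at least $1-\delta$,*
$$|\beta(x)-\beta_{\mathbf X}^{\lambda_h}(x)|\le c\,\|v_x\|\,\xi(\lambda)\varphi(\lambda),\qquad\text{where }\sqrt\lambda\,\varphi(\lambda)=\varepsilon.$$

*Proof.* Since $\xi^2(t)/(t+\lambda)\le\xi^2(\lambda)/\lambda$, we have $C_\lambda(x)\le\|v_x\|^2\xi^2(\lambda)/\lambda$. Insert this in (11). ∎

**Remark 12.** The pointwise theorem of Nguyen et al. (2023, Section 5) gives the order $\xi(\lambda)\varphi(\lambda)\log^2(1/\delta)$, with $\lambda$ defined by
$$\sqrt\lambda\,\varphi(\lambda)=\frac{\xi(\lambda)}{\sqrt\lambda}\,(m^{-1/2}+n^{-1/2}).$$
Corollary 11 removes the factor $\xi(\lambda)/\sqrt\lambda$ from this equation. For $\varphi(t)=t^\eta$ and $\xi(t)=t^\varsigma$, it replaces
$$N^{-\frac{\eta+\varsigma}{2\eta+2-2\varsigma}}\log^2\frac1\delta\qquad\text{by}\qquad\Big(\frac{\log(1/\delta)}N\Big)^{\frac{\eta+\varsigma}{2\eta+1}}.$$
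The exponent is strictly larger for every $\varsigma<1/2$.

**Remark 13.** The earlier theorem holds for all $x$ on one event, whereas the event in Theorem 10 depends on $x$. Suppose that $\{K_x:x\in\mathbf X\}$ contains an $N^{-2}$-net of size $S$, and apply Theorem 10 at the net points with $\delta/S$ in place of $\delta$.

Each step of (2) increases $\|f_i\|$ by at most $\gamma$, so $\|\tilde\beta^\lambda\|\le2^kN$. Hence the error of the median is a $cN$-Lipschitz function of $K_x$. The right-hand sides of (11) and (12) are $c$-Lipschitz in $K_x$. Both bounds therefore hold for all $x$ simultaneously, with $\varepsilon^2=\log(S/\delta)/N$ and an extra term $c/N$. For a Hölder continuous kernel on a bounded set, $\log S=O(\log N)$.

Proposition 8 also identifies the limiting distribution.

**Theorem 14.** *Fix $(p,q)\in\mathcal P(\varphi,R)$ with $\beta\ge b>0$ $p$-almost everywhere, and a regular point $x$ with $C_\lambda(x)\to\infty$ as $\lambda\to0$. Let $u=g_{\lambda_h}(T)K_x$ and $\Sigma_h^2=\operatorname{Var}_q(u)+\operatorname{Var}_p(\beta u)$. Then, as $h\to\infty$,*
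$$\sqrt M\,\big(\tilde\beta^{\lambda_h}(x)-\beta(x)\big)/\Sigma_h$$
*converges in distribution to the standard normal law.*

*Proof.* Write $\lambda=\lambda_h$ and $C=C_\lambda(x)$. We have $|\int u\,dq|=|\bar\beta^\lambda(x)|\le R$, so $\Sigma_h^2\ge b\|u\|_{2,p}^2-R^2$. By Lemmas 1 and 3, $\Sigma_h^2/C$ is bounded away from zero for large $h$.

Next, $\langle u,\zeta_j\rangle^2\le4R^2\|u\|^2\le c\,C/\lambda$. This is $o(M\Sigma_h^2)$, because $1/(h\lambda)=\varphi^2(\lambda)\to0$. Lindeberg's theorem therefore applies to $\sqrt M\langle u,\bar\zeta\rangle/\Sigma_h$. The remainder satisfies $M\,\mathbb E\rho(x)^2\le c\,\bar\varphi^2(\lambda)C=o(C)$.

For the approximation error,
$$\sqrt h\,|\beta(x)-\bar\beta^\lambda(x)|\le\sqrt C\,\|b_\lambda(T)\nu\|,\qquad b_\lambda(t)=\frac{\sqrt{t+\lambda}\;r_\lambda(t)\varphi(t)}{\theta(\lambda)}.$$
We have $b_\lambda(0)=0$ and $b_\lambda\le\sqrt2$ on $[0,\lambda]$. Together with (7), this shows that the functions $b_\lambda$ are uniformly bounded and tend to zero pointwise. Dominated convergence gives $\|b_\lambda(T)\nu\|\to0$. ∎

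Thus, for a fixed pair $(p,q)$, no undersmoothing is needed. As in Kuchibhotla et al. (2024), the interval spanned by a fixed number $L$ of independent block estimates covers $\beta(x)$ with probability tending to $1-2^{1-L}$.

## 6. Lower bounds for the pointwise evaluation

When $n<m$, a lower bound requires a perturbation of $p$, which moves the source set. We first control this movement.

Fix $p_0$ and write $\|\cdot\|_2=\|\cdot\|_{2,p_0}$. For $w$ with $|w|\le1/2$ and $\int w\,dp_0=0$, let $T_w$ be the operator of the measure $(1+w)\,dp_0$. Then $\frac12T_0\le T_w\le2T_0$. For $\tau\in(0,1]$, put
$$\Phi(t)=\max\{\varphi(t),\varphi(\tau)\},\qquad\pi(t)=\varphi(t)/\Phi(t).$$

**Lemma 15.**

1. *If $\varphi$ is slow, then every $\varphi(T_0)\nu$ equals $\varphi(T_w)\nu'$ for some $\nu'$ with $\|\nu'\|\le3\|\nu\|$. The same holds with $T_0$ and $T_w$ interchanged.*
2. *If $\varphi$ is fast, put $E_w=(\pi(T_w)-\pi(T_0))\Phi(T_0)$. The operators $\varphi(T_w)-\varphi(T_0)$, $\Phi(T_w)-\Phi(T_0)$ and $E_w$ have norm at most $c\|w\|_2$. Moreover, $\|T_0^{1/2}E_w\|\le c\sqrt\tau\,\|w\|_2$. The constants do not depend on $\tau$.*

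*Proof.* 1. We use a classical argument from interpolation theory (Peetre, 1968). Extend $\psi=\varphi^2$ by the value $1$ beyond $t=1$. Since $\psi(s)\le\psi(t)(1+s/t)$, the least concave majorant of $\psi$ is at most $2\psi$. This majorant is bounded and tends to zero at the origin, so it equals $\int\min\{t,s\}\,d\varkappa(s)$ for a positive measure $\varkappa$.

The function $\tilde\psi(t)=\int\frac{ts}{t+s}\,d\varkappa(s)$ is operator monotone, with $\psi/2\le\tilde\psi\le2\psi$ and $\tilde\psi(2t)\le2\tilde\psi(t)$. Hence
$$\psi(T_0)\le2\tilde\psi(T_0)\le2\tilde\psi(2T_w)\le8\psi(T_w).$$
By the lemma of Douglas (1966), $AA^*\le8BB^*$ implies $A=BZ$ with $\|Z\|\le\sqrt8$. This proves the claim, and the converse direction is symmetric.

2. The operators $T_w$ and $T_0$ have the same null space. Let $(s_i,u_i)$ and $(t_j,v_j)$ be their orthonormal eigensystems on its complement. Then
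$$\Delta_{ij}:=(s_i-t_j)\langle u_i,v_j\rangle=\int u_iv_jw\,dp_0.$$
The functions $v_j/\sqrt{t_j}$ are orthonormal in $L_2(p_0)$, and $\sum_iu_i^2\le1$ pointwise. Bessel's inequality gives $\sum_{i,j}\Delta_{ij}^2/t_j\le\|w\|_2^2$. The same argument for the measure $(1+w)\,dp_0$ gives $\sum_{i,j}\Delta_{ij}^2/s_i\le2\|w\|_2^2$. Thus
$$\sum_{i,j}\frac{(s_i-t_j)^2}{\min\{s_i,t_j\}}\langle u_i,v_j\rangle^2\le3\|w\|_2^2.\tag{13}$$

Let $S=\max\{s,t\}$. For $f=\varphi$ and $f=\pi$, the function $f$ is non-decreasing and $f(t)/t^k$ is non-increasing. Hence $|f(s)-f(t)|\le kf(S)|s-t|/S$. Since $\pi(S)\Phi(t)\le\varphi(S)\le c_\varphi\sqrt S$, each of
$$|\varphi(s)-\varphi(t)|,\qquad|\Phi(s)-\Phi(t)|,\qquad|\pi(s)-\pi(t)|\,\Phi(t)$$
is at most $kc_\varphi|s-t|/\sqrt S$. The last expression vanishes when $\min\{s,t\}\ge\tau$, so also
$$\sqrt s\,|\pi(s)-\pi(t)|\,\Phi(t)\le kc_\varphi\sqrt\tau\,\frac{|s-t|}{\sqrt{\min\{s,t\}}}.$$
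Evaluated at $(s_i,t_j)$ and multiplied by $|\langle u_i,v_j\rangle|$, these four expressions are the moduli of the matrix entries of the three operators and of $T_w^{1/2}E_w$. So (13) bounds their Hilbert–Schmidt norms. It remains to use $T_0\le2T_w$. ∎

Fix $(p_0,q_0)\in\mathcal P(\varphi,R/4)$ whose derivative satisfies $\beta_0\ge b>0$ $p_0$-almost everywhere. With $\varepsilon$ from (9), let
$$\mathcal U=\big\{(p,q)\in\mathcal P(\varphi,R):\ dp=(1+w)\,dp_0,\ |w|\le\tfrac12,\ \|w\|_2\le\varepsilon\big\}.$$
The *local minimax error* $\mathcal E_x$ is the infimum of all $\varrho$ for which some estimator $\hat y$ satisfies $\mathbb P(|\hat y-\beta(x)|>\varrho)\le\delta$ for every pair in $\mathcal U$. The estimator may use $p_0$, $q_0$, $\varphi$ and $R$. In the rest of this section, $c$ may also depend on $b$.

**Theorem 16.** *Let $\varphi$ be slow or fast, and let $\omega_x$ be computed for $p_0$. There is $\varepsilon_0>0$, depending on the same quantities as $c$, such that for all $x\in\mathbf X$ and all $m$, $n$, $\delta\le1/8$ with $\varepsilon\le\varepsilon_0$,*
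$$c^{-1}\big(\omega_x(\varepsilon)+\varepsilon\big)\le\mathcal E_x+\varepsilon\le c\big(\omega_x(\varepsilon)+\varepsilon\big).$$
*The estimator of Theorem 10 attains the upper bound. If $m\le n$, the lower bound holds for every $\varphi$ in Assumption 4, even when $p=p_0$ is known.*

*Proof.* *Upper bound.* For small $\varepsilon_0$ we have $N\ge2kL$. By (12), it suffices to bound the quantity (5), computed for a measure $p$ from $\mathcal U$, by $c(\omega_x(\varepsilon)+\varepsilon)$.

Let $u=\varphi(T_w)\nu$ be its maximizer, so that $\|\nu\|\le1$ and $\|u\|_2\le\sqrt2\,\varepsilon$. Lemma 15 provides $u'=\varphi(T_0)\nu'$ with $\|\nu'\|\le3$ and $\|u-u'\|\le c\,\varepsilon$: take $u'=u$ in the slow case and $\nu'=\nu$ in the fast case. Then $\|u'\|_2\le c\,\varepsilon$, and (5) for $p_0$ gives
$$u(x)\le u'(x)+c\,\varepsilon\le c\big(\omega_x(\varepsilon)+\varepsilon\big).$$

*Lower bound.* Now let $u=\varphi(T_0)\nu$ be the maximizer in (5) for $p_0$. Put $a=b/12$ and $F_0=\beta_0+au$. Since $b\le1$ and $R\ge4$, we have $F_0=\varphi(T_0)\nu_*$ with $\|\nu_*\|\le13R/48$. We shall find $(p_1,q_1)\in\mathcal U$ with derivative $\beta_1$ such that
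$$\|\beta_1-F_0\|\le c\,\varepsilon,\qquad n\chi^2(p_1,p_0)+m\chi^2(q_1,q_0)\le\tfrac14\log(1/\delta).\tag{14}$$

*Case $m\le n$.* Take $p_1=p_0$ and $\beta_1=F_0/z$, where $z=\int F_0\,dp_0$. Then $F_0>0$ almost everywhere and $|z-1|\le a\varepsilon$, so the pair belongs to $\mathcal U$. Furthermore,
$$\chi^2(q_1,q_0)=\frac{a^2}{z^2}\operatorname{Var}_{q_0}(u/\beta_0)\le\frac{a^2\varepsilon^2}{z^2b}\le\frac{\varepsilon^2}4,$$
and (14) follows.

*Case $n<m$.* We keep $q_1=q_0$. Call $F\in\mathcal H_K$ admissible if $\|F-\beta_0\|\le2a$ and $\|F-\beta_0\|_2\le2a\varepsilon$. For such $F$, the function $y=\beta_0/F-1$ satisfies $|y|\le1/5$ almost everywhere and $\|y\|_2\le\varepsilon/5$. Put
$$z(F)=1+\int y\,dp_0,\qquad\Psi(F)=\frac{1+y}{z(F)}-1.$$
Then $|z(F)-1|\le\varepsilon/5$, and $\Psi(F)$ belongs to
$$\mathcal W=\Big\{w:\ |w|\le\tfrac12,\ \int w\,dp_0=0,\ \|w\|_2\le\tfrac\varepsilon4\Big\}.$$
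The derivative of $q_0$ with respect to $(1+\Psi(F))\,dp_0$ is $z(F)F$.

It is therefore enough to find an admissible $F$ such that, with $w=\Psi(F)$,
$$\|F-F_0\|\le c\,\varepsilon,\qquad F=\varphi(T_w)\nu_1,\qquad\|\nu_1\|\le3\|\nu_*\|.\tag{15}$$
Indeed, take $dp_1=(1+w)\,dp_0$. Then $\chi^2(p_1,p_0)\le\varepsilon^2/16$ and $\|z(F)\nu_1\|\le\frac65\cdot3\cdot\frac{13}{48}R<R$. So the pair lies in $\mathcal U$ and satisfies (14).

For slow $\varphi$, the choice $F=F_0$ satisfies (15) by Lemma 15. For fast $\varphi$, define for $w\in\mathcal W$
$$F_w=\pi(T_w)\Phi(T_0)\nu_*=F_0+E_w\nu_*.$$
Lemma 15 gives $\|F_w-F_0\|\le c\,\varepsilon$ and $\|F_w-F_0\|_2\le c\sqrt\tau\,\varepsilon$. Choose $\tau$ with $c\sqrt\tau\le a$, and then $\varepsilon_0$ with $c\,\varepsilon_0\le a$. Every $F_w$ is then admissible. Hence $w\mapsto\Psi(F_w)$ maps the closed bounded convex set $\mathcal W\subset L_2(p_0)$ into itself.

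This map is continuous and compact. Indeed, $w\mapsto T_w-T_0=\int w(z)\,K_z\otimes K_z\,dp_0(z)$ is a Hilbert–Schmidt linear map from $L_2(p_0)$ to the space of Hilbert–Schmidt operators. Also, $T\mapsto\pi(T)$ is norm continuous, and $\Psi$ is continuous on admissible functions. Schauder's theorem gives a fixed point $w=\Psi(F_w)$.

For this $w$ we have $F_w=\varphi(T_w)\nu_1$ with $\nu_1=\Phi(T_w)^{-1}\Phi(T_0)\nu_*$. By Lemma 15,
$$\|\nu_1\|\le\big(1+c\,\varepsilon/\varphi(\tau)\big)\|\nu_*\|.$$
Since $\varphi(\tau)\ge\tau^k$, a further decrease of $\varepsilon_0$ yields (15).

*Conclusion.* By (14), $\beta_1(x)-\beta_0(x)\ge a\,\omega_x(\varepsilon)-c\,\varepsilon$, and the Kullback–Leibler divergence $\mathrm{KL}$ between the two laws of the data is at most $\frac14\log(1/\delta)$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). For $\delta\le1/8$, this is at least $\frac12\delta^{1/4}>2\delta$.

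An estimator with $\varrho<\frac12(\beta_1(x)-\beta_0(x))$ would give a test whose error probabilities sum to at most $2\delta$. Hence $2\mathcal E_x\ge a\,\omega_x(\varepsilon)-c\,\varepsilon$, which is the lower bound. ∎

The term $\varepsilon$ beside $\mathcal E_x$ cannot be dropped. For the constant kernel, $\beta\equiv1$ is known and $\mathcal E_x=0$, whereas $\omega_x(\varepsilon)\asymp\varepsilon$.

## 7. Data-driven choice of the regularization parameter

The choice (9) still uses $\varphi$. To avoid this we estimate the variance term of (10),
$$W_\mu(x)=V_\mu(x)+\frac{C_\mu(x)}{h\mu}.$$
Let $\hat V_\mu$, $\hat C_\mu$ and $\hat W_\mu$ be the same quantities with $T$ replaced by the empirical operator $\hat T=M^{-1}\sum_{i=1}^MK_{x_i}\otimes K_{x_i}$ of one block.

**Lemma 17.** *If $\mu\ge1/h$, then $c^{-1}W_\mu(x)\le\hat W_\mu(x)\le c\,W_\mu(x)$ with probability at least $7/8$.*

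*Proof.* We omit $\mu$ and $x$ from the notation and may assume $K_x\ne0$. Put $\Delta=\hat T-T$, $G=(T+\mu)^{-1}$ and $v_j=(TG)^{j-1}GK_x$. Define $\hat G$ and $\hat v_j$ in the same way from $\hat T$. For fixed $v$ we have $\mathbb E\|\Delta v\|^2\le\|v\|_{2,p}^2/M$.

The variable $Z=\langle v_1,(\hat T+\mu)v_1\rangle$ has mean $C$. The Cauchy–Schwarz inequality gives $C^2\le\hat CZ$. From $K_x=(\hat T+\mu)v_1-\Delta v_1$ we get $\hat C\le2Z+2\|\Delta v_1\|^2/\mu$, and so $\mathbb E\hat C\le4C$.

Next, the resolvent identity gives
$$\hat v_1-v_1=-\hat G\Delta v_1,\qquad\hat v_{j+1}-v_{j+1}=\hat T\hat G(\hat v_j-v_j)+\hat G\Delta(\mu Gv_j).$$
Here $\|\hat T\hat G\|\le1$, $\|\hat T^{1/2}\hat G\|\le\mu^{-1/2}$ and $\|\mu Gv_j\|_{2,p}^2\le\|v_1\|_{2,p}^2\le C$. Consequently,
$$\mathbb E\|\hat T^{1/2}(\hat v_k-v_k)\|^2\le k^2C/(M\mu).$$
The variable $Y=\|\hat T^{1/2}v_k\|^2=M^{-1}\sum_iv_k(x_i)^2$ has mean $V$ and variance at most $\|v_k\|^2V/M$. Hence $\mathbb E(\sqrt Y-\sqrt V)^2\le\|v_k\|^2/M\le C/(M\mu)$. Since $\hat V=\|\hat T^{1/2}\hat v_k\|^2$, we obtain
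$$\mathbb E\big(\sqrt{\hat V}-\sqrt V\big)^2\le(k+1)^2C/(M\mu).$$

Apply Markov's inequality three times at level $1/24$. With probability at least $7/8$, we then have $C/24\le\hat C\le96C$ and $(\sqrt{\hat V}-\sqrt V)^2\le c\,C/(h\mu)$. These bounds imply the lemma. ∎

Let $\delta'=\delta/(2+2\log_2N)$. Define $\varepsilon'$, $L$, $h$ by (9) with $\delta'$ in place of $\delta$, and assume $N\ge2kL$. On the grid $\Lambda=\{2^j/h:\ 0\le j\le\log_2h\}$, put
$$s_\mu=\kappa\Big(h^{-1}\operatorname*{median}_{\text{blocks}}\hat W_\mu(x)\Big)^{1/2},$$
$$\Gamma(y,\lambda)=s_\lambda+\max_{\mu\in\Lambda,\ \mu\le\lambda}\big(|y-\beta_{\mathbf X}^\mu(x)|-s_\mu\big)_+.$$
Let $(\hat\beta(x),\hat\lambda)$ minimize $\Gamma$ over $\mathbb R\times\Lambda$. This is a variant of the balancing principle of Lepskii (1990), which Goldenshluger and Pereverzev (2000) applied to linear functionals in inverse problems.

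**Theorem 18.** *There is $\kappa_0=\kappa_0(k,R)\ge1$ with the following property. Let $\kappa\ge\kappa_0$, let Assumption 4 hold for some unknown $\varphi$, and let $x\in\mathbf X$. Then with probability at least $1-\delta$,*
$$|\beta(x)-\hat\beta(x)|\le c\,\kappa\,\varepsilon'\sqrt{C_{\theta^{-1}(\varepsilon')}(x)}.$$
*If $\varphi$ is fast, then on the same event*
$$|\beta(x)-\hat\beta(x)|\le c\,\kappa\big(\omega_x(\varepsilon')+\varepsilon'\big).$$

*Proof.* Write $\lambda=\lambda_h$ and
$$B=\omega_x(h^{-1/2})+\bar\varphi(\lambda)\sqrt{C_\lambda(x)/h}.$$
For $\mu\le\lambda$, splitting the supremum that defines $\bar\varphi(\mu)$ at $t=\lambda$ gives
$$\bar\varphi^2(\mu)\le\varphi^2(\lambda)+\frac\mu\lambda\bar\varphi^2(\lambda)\le\frac1{h\mu}+\frac\mu\lambda\bar\varphi^2(\lambda).$$
Moreover, $\mu D_\mu\le\mu C_\mu\le\lambda C_\lambda$. So the right-hand side of (10) is at most $c(W_\mu(x)/h+B^2)$, with $c$ depending only on $k$ and $R$.

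We use Lemmas 2 and 17 and a union bound over at most $2|\Lambda|$ medians. If $\kappa_0$ is large enough, then with probability at least $1-\delta$, all $\mu\in\Lambda$ with $\mu\le\lambda$ satisfy
$$|\beta_{\mathbf X}^\mu(x)-\beta(x)|\le s_\mu+cB,\qquad s_\mu\le c\,\kappa\sqrt{W_\mu(x)/h}.$$
Let $\mu_*$ be the largest of these grid points. Then $\mu_*>\lambda/2$, so $W_{\mu_*}\le4^kW_\lambda\le c\,hB^2$ by (6). It follows that
$$\Gamma(\hat\beta(x),\hat\lambda)\le\Gamma_0:=\Gamma(\beta(x),\mu_*)\le c\,\kappa B.$$

For $\mu=\min\{\hat\lambda,\mu_*\}$ we have $s_\mu\le\Gamma_0$. Both $\hat\beta(x)$ and $\beta(x)$ lie within $s_\mu+\Gamma_0$ of $\beta_{\mathbf X}^\mu(x)$. Hence $|\hat\beta(x)-\beta(x)|\le4\Gamma_0$. The two required bounds for $B$ follow as in the proof of Theorem 10, using $\lambda C_\lambda(x)\le1$ in the fast case. ∎

**Remark 19.** For fixed $\delta$ we have $\varepsilon'/\varepsilon=O(\sqrt{\log\log N})$. Up to this factor, one estimator attains the order of Corollary 11 without knowledge of $\varphi$ or $\xi$. It uses only $k$ and an upper bound for $R$. Up to the same factor, it attains the bound of Theorem 16 at every point when $\varphi$ is fast. By Lemmas 1 and 5, it also does so at every regular point when $\varphi$ is slow. We do not settle sharp adaptation for slow $\varphi$ at the remaining points.

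## 8. Illustrations

Suppose that $\varphi(t)=t^\eta$ and $C_\lambda(x)\asymp\lambda^{2\varsigma_0-1}$ with $0<\varsigma_0<1/2$. Then $x$ is regular. For fixed $\delta$, Lemmas 1 and 5 and Theorem 16 give
$$\mathcal E_x\asymp N^{-\frac{\eta+\varsigma_0}{2\eta+1}}.\tag{16}$$
Since $\sigma_x([0,\lambda])\le2\lambda C_\lambda(x)$, the condition of Corollary 11 holds with $\xi(t)=t^\varsigma$ for every $\varsigma<\varsigma_0$.

In the first example, $p_0=q_0$ is uniform on the circle and $K$ is the periodic Sobolev kernel of order $s>1/2$. The derivative $\beta_0\equiv1$ is an eigenfunction of $T$, and $C_\lambda(x)=\mathcal N(\lambda)\asymp\lambda^{-1/(2s)}$ for all $x$. Thus $\varsigma_0=\frac12-\frac1{4s}$ takes every value in $(0,1/2)$. Letting $\varsigma_0$ decrease to $\varsigma$ in (16) shows that no estimator can improve the exponent of Remark 12 under the assumptions of Nguyen et al. (2023).

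In the second example the accuracy varies with the point. Vanishing densities have a similar effect in regression (Mou et al., 2023). Take
$$\mathbf X=[0,1],\qquad K(x,y)=\tfrac12\big(1+\min\{x,y\}\big),\qquad dp_0=3z^2\,dz.$$
As $\beta_0$ we take the leading eigenfunction of $T$, normalized to have integral one. It is bounded away from zero because $K\ge1/2$. Here $\|f\|^2=2f(0)^2+2\int_0^1(f')^2$, and
$$C_\lambda(x)=\sup_{f\neq0}\frac{f(x)^2}{\lambda\|f\|^2+\|f\|_2^2}.$$
For $r\le1$ and $J=[x-r,x+r]\cap[0,1]$, every $f$ satisfies $f(x)^2\le2\|f\|_2^2/p_0(J)+r\|f\|^2$. The function $f(z)=(1-|z-x|/r)_+$ has $\|f\|^2\le6/r$ and $\|f\|_2^2\le p_0(J)$. Hence $C_\lambda(x)\asymp r/\lambda$ when $r\,p_0(J)\asymp\lambda$. This gives $C_\lambda(0)\asymp\lambda^{-3/4}$, and $C_\lambda(x)\asymp\lambda^{-1/2}$ for each fixed $x>0$.

Let $\eta=1/2$. A kernel source condition that is uniform in $x$ forces $\varsigma\le1/8$, so the theorem of Nguyen et al. (2023) gives at best the order $N^{-5/22}$ at every point. By (16), the best possible orders are $N^{-5/16}$ at $x=0$ and $N^{-3/8}$ at each $x>0$. The estimator of Theorem 10 attains both with the same regularization parameter.
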